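\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\pf}{\noindent{\bf Proof.}~~}

\begin{document}
\begin{center}
{\LARGE\bf The Cost of Bias Reduction for\\[0.5ex] Black--Box $k$--Sample Functionals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Withers and Nadarajah gave analytic estimates of a smooth functional with bias of order $n^{-p}$, and put their cost at $O(N)$ calculations, where $N$ is the total sample size. We determine how far such economy can go, for fixed $p$, when the functional is available only through evaluations of it and its derivatives at reweighted samples.

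For polynomial functionals of degree at most $2p-2$, their $V$ estimate is the minimum variance unbiased estimate. Over such functionals, with kernels of second moment at most one, we find the least worst-case excess in mean squared error over $V$ that $m$ evaluations allow. For one sample of size $n$ it has exact order $1/(mn^{2j})$ when $m$ lies between suitable multiples of $n^{j-1}$ and $n^j$, where $1\le j\le p-1$. The lower bound covers every adaptive randomised algorithm, biased or not. A randomly thinned $V$ estimate attains it without changing the bias. The result extends to a fixed number of samples of unequal sizes. For $p\ge3$ and samples of comparable sizes, a sufficiently large linear budget costs an excess of exact order $N^{-5}$.

We also show that computing any symmetric linear one sample estimate with uniform bias $O(n^{-p})$ takes at least a constant times $n^{p-1}$ evaluations. So in this model the $O(N)$ count fails for $p\ge3$, and among such estimates the jackknife uses asymptotically the fewest refits.

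\section{Introduction and Summary}

Consider estimating a smooth functional $T(F)$ of $k$ distributions $F=(F_1,\ldots,F_k)$ from independent random samples of sizes $n_1,\ldots,n_k$. Write $N$ for the total size, $n_0$ for the least, and $\hF$ for the empirical distributions. An estimate is of {\it order $p$} if its bias is $O(n_0^{-p})$. For one sample, the jackknife of Schucany, Gray and Owen (1971) reaches order $p$ by recomputing $T$ on $\sum_{i<p}\binom ni$ subsamples.

Withers and Nadarajah (2009), cited below as WN, extended the infinitesimal jackknife of Jaeckel (1972) to every order. Their $S$, $T$ and $V$ estimates are built from integrals of von Mises derivatives, and they put the cost at $O(N)$ for every $p$. This count is right for functions of a fixed number of moments, because the integrals then factorise. For a general functional one of the integrals is a $(p-1)$-fold sum over the sample. Such sums can be replaced by random subsums, as in the incomplete $U$-statistics of Blom (1976). That keeps the bias and adds variance. We ask how much must be added by {\it any} method with a given budget.

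Earlier work compares particular methods. Jiao and Han (2017) study the bias of the jackknife, the bootstrap and Taylor corrections in the binomial model. Lin {\it et al.}\ (2024) treat the jackknife as a black-box method in high dimensions, and Chang and Kuchibhotla (2026) debias functionals in Banach spaces. Closest in its statistical question is Hahn {\it et al.}\ (2024). They show that the leave-one-out jackknife, the bootstrap and analytic corrections share the same higher-order variance, and that in two basic models the split-sample jackknife doubles it.

Our lower bound draws on two ideas from elsewhere. For a quadratic functional the bias correction is a trace, and Wimmer, Wu and Zhang (2014) proved optimal bounds for estimating a trace from quadratic forms. Computing a $U$-statistic exactly from values of its functional amounts to writing an elementary symmetric polynomial as a sum of powers of linear forms. The rank method of Nisan and Wigderson (1996) bounds the length of such sums: see Lee (2016) and Pratt (2019). To our knowledge the trade-off between evaluations and error has not been determined before.

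Throughout, $p\ge2$ and $k\ge1$ are fixed and $n_0\ge4p$. Positive constants $c$ and $C$ depend only on $p$, $k$ and, where it appears, $\varepsilon$. Bold letters are vectors of $k$ nonnegative integers, with
\[
|\br|=\sum_a r_a,\qquad \br!=\prod_a r_a!,\qquad \bn^{\br}=\prod_a n_a^{r_a},\qquad (\bn)_{\br}=\prod_a \frac{n_a!}{(n_a-r_a)!}.
\]
A {\it list} $I$ of type $\br$ is a sequence of $r_a$ indices from sample $a$, for each $a$, and $X_I$ denotes the corresponding observations. The list is {\it distinct} if no index is repeated within a sample.

Give the observations real weights $w$ summing to one in each sample, and let $f(w)$ be the value of $T$ at the weighted empirical distributions. An {\it evaluation} returns
\begin{equation}
D^sf(w)[z_1,\ldots,z_s] \label{eval}
\end{equation}
for a chosen $w$, order $s\ge0$ and directions $z_1,\ldots,z_s$ that sum to zero in each sample. When $s=0$ we call it a {\it refit}. When $s\ge1$ it may return the answers for all $z_s$ at once, so a whole gradient counts as one evaluation. A von Mises derivative at given sample points is also one evaluation. An {\it algorithm} sees the data, may randomise, and may choose each evaluation in the light of earlier answers. Its other calculations are exact and free. It has no other access to $T$.

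A {\it polynomial functional} of degree $\br$ with kernel $h$ is $T(F)=\int h\,dF_1^{r_1}\cdots dF_k^{r_k}$. Its minimum variance unbiased estimate is the $U$-statistic $U$, the average of $h(X_I)$ over distinct lists (Halmos, 1946). Let $\mathcal P$ consist of the pairs $(T,F)$, for real data, such that $|\br|\le2p-2$ and
\begin{equation}
E\,h(X_I)^2\le1\quad\mbox{for every list $I$ of type $\br$, distinct or not.}\label{class}
\end{equation}
On $\mathcal P$ the $p$th order $V$ estimate of WN equals $U$. Define the {\it excess error}
\[
R(m)=\inf_{\hth}\ \sup_{(T,F)\in\mathcal P}\Big[E\{\hth-T(F)\}^2-E\{U-T(F)\}^2\Big],
\]
where $\hth$ ranges over the outputs of algorithms making at most $m$ evaluations. Define $R_0(m)$ in the same way using refits only. Set
\[
\Lambda(x)=\min\{\bn^{\bj}:\ 1\le|\bj|\le p-1,\ \bn^{\bj}>x\},
\]
with $\Lambda(x)=\infty$ if there is no such $\bj$. Our main result is the following.

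\begin{theorem}\label{main}
There is a constant $C$ such that for all $m\ge C$,
\[
\frac1{C\,m\,\Lambda(Cm)^2}\ \le\ R(m)\ \le\ R_0(m)\ \le\ \frac C{m\,\Lambda(m/C)^2}.
\]
The lower bound holds for all $m\ge1$. The upper bound is achieved by an unbiased estimate.
\end{theorem}

For refits from one sample we can locate the jumps to first order. Here $\asymp$ means that the ratio lies between $c$ and $C$.

\begin{theorem}\label{sharp}
Let $k=1$ and $0<\varepsilon<1$, and let $n,m\ge C$. For $1\le j\le p-1$,
\[
R_0(m)\asymp\frac1{m\,n^{2j}}\qquad\mbox{if}\qquad(1+\varepsilon)\binom n{j-1}\le m\le(1-\varepsilon)\binom nj .
\]
If $m\ge(1+\varepsilon)\binom n{p-1}$ then $R_0(m)=0$.
\end{theorem}

Call an estimate {\it symmetric linear} if it equals $\ell(f)$ for a linear functional $\ell$ that depends on neither $T$ nor the data, and is unchanged when the weights within a sample are permuted. The three estimates of WN and the jackknife above are of this kind. With $\binom n{-1}=0$, put
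\begin{equation}
\delta_{\bj}=\prod_{a=1}^k\left\{\binom{n_a}{j_a}-\binom{n_a}{j_a-1}\right\},\qquad\tau_{\bj}=\frac{\delta_{\bj}}{(\bn)_{2\bj}}.\label{delta}
\end{equation}
For $|\bj|\le p-1$ we have $\delta_{\bj}\asymp\bn^{\bj}$ and $\tau_{\bj}\asymp\bn^{-\bj}$.

\begin{theorem}\label{sym}
Let $1\le|\bj|\le p-1$. Suppose a symmetric linear estimate has absolute bias less than $\tau_{\bj}$ for all continuous $F$ and all kernels of degree $2\bj$ with $|h|\le1$. Then any deterministic algorithm that computes it exactly for these kernels needs at least $4^{-|\bj|}\delta_{\bj}$ evaluations in the worst case. If it uses refits only, it needs at least $\delta_{\bj}$.
\end{theorem}

Three consequences, for samples of comparable sizes, are these.
\begin{itemize}
\item
For $p\ge3$, the $S$, $T$ and $V$ estimates cannot be computed from $O(N)$ evaluations. Each needs at least $cN^{p-1}$.
\item
For $p\ge 3$, the bias of $V$ can still be had from $O(N)$ evaluations. On $\mathcal P$ the excess error is then $O(N^{-5})$, and no algorithm with a linear budget achieves a smaller order.
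\item
Every algorithm with a bounded number of evaluations has worst-case excess error at least of order $N^{-2}$. So the kind of loss that Hahn {\it et al.}\ found for the split-sample jackknife cannot be designed away.
\end{itemize}
The lower bounds are worst-case statements, and the hard functionals depend on the sample sizes and the budget. They do not apply to a method that uses a closed form for the integrals of a particular $T$.

Section 2 constructs the estimate that gives the upper bounds. Section 3 attaches a matrix of low rank to every small set of evaluations, and Section 4 turns this into a bound on mean squared error. Section 5 completes the proofs of the three theorems, and Section 6 gives examples. Appendix A shows that restricting to bounded kernels weakens the lower bound by at most a logarithmic factor.

\section{The Incomplete $V$ Estimate}

\subsection{Smooth Functionals}

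For a list $I$, let $T_{\hF}(X_I)$ be the von Mises derivative of $T$ at $\hF$. This is (\ref{eval}) at equal weights, with one direction $\delta_X-\hF_a$ for each entry $X$ of $X_I$ from sample $a$, where $\delta_X$ is the point mass at $X$. Its average over any one index of $I$ is zero. The $p$th order $V$ estimate of WN is
\begin{equation}
V=\sum_{|\br|\le2p-2}\ \frac1{\br!\,(\bn)_{\br}}\sum_{I\ {\rm distinct,\ of\ type}\ \br}T_{\hF}(X_I).\label{V}
\end{equation}

We recall their reduction of (\ref{V}). Let $\pi$ be a partition of the positions in a list of type $\br=\br(\pi)$ into blocks, each lying within one sample. Let $\bj(\pi)$ count the blocks in each sample. Let $\hT[\pi]$ be the average of $T_{\hF}(X_I)$ over the $\bn^{\bj(\pi)}$ lists that are constant on blocks. By inclusion and exclusion, the inner sum in (\ref{V}) is
\[
\sum_\pi\bn^{\bj(\pi)}\,\hT[\pi]\prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!.
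\]
If $\pi$ has a block of size one then $\hT[\pi]=0$. Also $\hT[\pi]$ depends only on the block sizes in each sample, so we identify $\pi$ with these sizes. Hence
\begin{equation}
V=\sum_\pi c_\pi\hT[\pi],\qquad|c_\pi|\le C\,\bn^{\bj(\pi)-\br(\pi)}\le C\,\bn^{-\bj(\pi)}.\label{Vpi}
\end{equation}
There are at most $C$ terms, and each has $\br(\pi)\ge2\bj(\pi)$ and $|\bj(\pi)|\le p-1$. The empty partition gives $T(\hF)$.

Fix an integer $M\ge1$. If $\bn^{\bj(\pi)}\le M$, compute $\hT[\pi]$ in full. Otherwise replace it by the average over $M$ of its lists, drawn independently and uniformly. Call the result the {\it incomplete $V$ estimate} $V^M$.

\begin{theorem}\label{upper}
Let $T$ be any functional for which $V$ is defined and has finite mean squared error. Suppose $E\,T_{\hF}(X_I)^2\le K^2$ for all lists of length $2$ to $2p-2$. Then $V^M$ uses at most $CM$ evaluations, $EV^M=EV$, and
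\[
E\{V^M-T(F)\}^2-E\{V-T(F)\}^2\le\frac{CK^2}{M\Lambda(M)^2}.
\]
\end{theorem}

\pf Given the data, $V^M$ has mean $V$. So the left side is the expected conditional variance of $V^M$. A sampled term contributes at most $c_\pi^2K^2/M$, and has $|c_\pi|\le C/\Lambda(M)$ by (\ref{Vpi}). $\Box$

\subsection{Polynomial Functionals}

For $(T,F)\in\mathcal P$ we need three further facts.

First, $V=U$. Write $h(X_I)$ as the integral of $h$ against a product of point masses. Substitute $\delta_X=\hF_a+(\delta_X-\hF_a)$ in each factor, expand, and average over distinct lists. Grouping the terms by the number of differences taken in each sample gives (\ref{V}).

Second, $K\le C$. Each $T_{\hF}(X_I)$ is a combination of values of $h$ at sample points, with nonrandom coefficients whose absolute values sum to at most $2^{2p-2}(2p-2)!$. Now apply (\ref{class}) and Minkowski's inequality.

Third, each $T_{\hF}(X_I)$ can be found from at most $C$ refits. If its directions are $z_1,\ldots,z_s$ and $\widehat w$ denotes equal weights, it is the coefficient of $t_1\cdots t_s$ in $f(\widehat w+\sum t_iz_i)$. This is a polynomial of degree at most $2p-2$, so it is determined by its values on a fixed grid in $[0,1/s]^s$.

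\section{The Rank of an Evaluation}

Fix $\bj$ with $1\le|\bj|\le p-1$. In this section and the next, all lists have type $2\bj$, and an {\it array} is a real function on these lists. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, for both arrays and matrices.

Let $w^I$ be the product of the weights indexed by $I$. A kernel of degree $2\bj$ gives
\[
f(w)=\sum_IH_Iw^I,\qquad H_I=h(X_I).
\]
A linear functional $\ell$ has the array $L_I=\ell(w^I)$, and $\ell(f)=\langle L,H\rangle$. Such an array is {\it order-free}: it is unchanged by reordering the indices that belong to one sample. The $U$-statistic is $\langle L^*,H\rangle$, where
\[
L^*_I=u^2\ \mbox{for distinct }I,\qquad L^*_I=0\ \mbox{otherwise},\qquad u^2=1/(\bn)_{2\bj}.
\]
So $\|L^*\|=u$.

Let $\mathcal H_a$ be the space of real functions $y$ on the $j_a$-element subsets of $\{1,\ldots,n_a\}$ such that
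\begin{equation}
\sum_{A\supset E}y_A=0\label{harm}
\end{equation}
for every set $E$ of size $j_a-1$. Summing these relations shows that (\ref{harm}) holds for all smaller $E$ too. Put $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_k$ and $d=\dim\mathcal H$. Counting constraints gives
\[
\delta_{\bj}\le d\le(\bn)_{2\bj}.
\]

Vectors in $\mathcal H$ are indexed by $k$-tuples of sets $A=(A_1,\ldots,A_k)$. Let $AA'$ be the list that has, in each sample, $A_a$ in increasing order followed by $A'_a$ in increasing order. For an array $L$, let $B(L)$ be the matrix, in an orthonormal basis of $\mathcal H$, of the bilinear form
\[
(y,y')\mapsto(-1)^{|\bj|}\sum_{A,A'}L_{AA'}\,y_A\,y'_{A'}.
\]
The map $B$ is linear. Different pairs $(A,A')$ give different lists, so
\begin{equation}
\|B(L)\|\le\|L\|.\label{contract}
\end{equation}

\begin{lemma}\label{rank}
Let $L$ be any linear combination of the arrays of the quantities returned by $m$ evaluations. Then $B(L)$ has rank at most $4^{|\bj|}m$. If all the evaluations are refits, it has rank at most $m$.
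\end{lemma}

\pf A linear combination of the answers to one evaluation is a multiple of a single derivative (\ref{eval}). Its array is zero if $s>2|\bj|$. Otherwise apply Leibniz's rule to $w^{AA'}=w^Aw^{A'}$. This writes $L_{AA'}$ as a sum of $2^s$ terms, each a function of $A$ times a function of $A'$. $\Box$

The next calculation is a standard one for the Johnson scheme (Delsarte, 1973).

\begin{lemma}\label{scalar}
If $\ell$ is unchanged by permutations within samples, then $B(L)$ is a multiple of the identity matrix ${\rm Id}$. In particular, $B(L^*)=u^2\,{\rm Id}$.
\end{lemma}

\pf Here $L_{AA'}$ depends only on the numbers $t_a=|A_a\cap A'_a|$. So it is a linear combination of the functions $\prod_a\binom{t_a}{s_a}$, $0\le s_a\le j_a$. Since $\binom{t_a}{s_a}$ counts the sets $E$ of size $s_a$ contained in both $A_a$ and $A'_a$, (\ref{harm}) shows that the corresponding form vanishes on $\mathcal H$ unless $s_a=j_a$ for all $a$. In that case the form is the inner product. Finally,
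\[
L^*_{AA'}=u^2\prod_a\sum_{s_a}(-1)^{s_a}\binom{t_a}{s_a}.\qquad\Box
\]

We next represent the trace of $B(L)$ by a bounded kernel. Let $P$ be the orthogonal projection onto $\mathcal H$. Take the array equal to $(-1)^{|\bj|}P_{AA'}$ at $AA'$ and zero elsewhere, and average it over reorderings within samples. Call the result $\Gamma$. Then
\begin{equation}
|\Gamma_I|\le1,\qquad\langle L,\Gamma\rangle=\tr B(L)\quad\mbox{for order-free }L.\label{Gamma}
\end{equation}
An order-free array is determined by its polynomial. The polynomial of $\Gamma$ is $(-1)^{|\bj|}\sum P_{AA'}w^Aw^{A'}$, which is unchanged by permutations within samples because $\mathcal H$ is. Hence $\Gamma_I$ depends only on which indices of $I$ coincide. We call such an array a {\it pattern array}. It defines a kernel, whose value at a tuple of points is the value of the array at that pattern of ties. The value of $\Gamma$ at distinct lists is $\langle L^*,\Gamma\rangle=du^2$.

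\begin{lemma}\label{direction}
Let $\rho$ be an integer with $1\le\rho<d$, and put
\[
v=u^2+u^4(d-\rho)^2/\rho.
\]
There is a pattern array $g$, equal to $v$ at distinct lists, such that $\max_I|g_I|\le du^2/\rho$ and
\[
\langle L,g\rangle^2\le v\|L\|^2
\]
for every order-free $L$ for which $B(L)$ has rank at most $\rho$.
\end{lemma}

\pf Put $\beta=(d-\rho)u^2/\rho$, so that $v=u^2+\beta^2\rho$, and take
\[
g=L^*+\beta(\Gamma-\rho L^*).
\]
Its value at distinct lists is $\langle L^*,g\rangle=u^2+\beta(d-\rho)u^2=v$. Since $0\le\beta\rho\le1$, we have $|g_I|\le u^2+\beta=du^2/\rho$.

Write $L=\alpha L^*+L'$ with $\langle L',L^*\rangle=0$. Choose an orthogonal projection $Q$ of rank $\rho$ whose range contains that of $B(L)$. By (\ref{Gamma}) and Lemma \ref{scalar},
\[
\langle L,\Gamma-\rho L^*\rangle=\tr\{QB(L)\}-\alpha u^2\rho=\tr\{QB(L')\}.
\]
By (\ref{contract}) this is at most $\sqrt\rho\,\|L'\|$ in absolute value. So
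\[
|\langle L,g\rangle|\le u\cdot|\alpha|u+\beta\sqrt\rho\cdot\|L'\|\le\sqrt v\,\|L\|,
\]
by the Cauchy--Schwarz inequality and $\|L\|^2=\alpha^2u^2+\|L'\|^2$. $\Box$

\section{The Lower Bound}

\begin{theorem}\label{lower}
Let $1\le|\bj|\le p-1$, $0<\varepsilon<1$ and $m\ge1$. Put $\rho=4^{|\bj|}m$, or $\rho=m$ if only refits are allowed. If $\rho\le(1-\varepsilon)\delta_{\bj}$, then every algorithm making at most $m$ evaluations satisfies
\[
\sup_{(T,F)\in\mathcal P}\Big[E\{\hth-T(F)\}^2-E\{U-T(F)\}^2\Big]\ \ge\ \frac{\varepsilon^4}{160}\cdot\frac{\tau_{\bj}^2}\rho .
\]
\end{theorem}

We first prove a bound for a Gaussian array and then realise that array by a functional. We may assume that the algorithm stops after $m$ evaluations on every kernel. We may also assume $|\hth|\le1$, since $|T(F)|\le1$ on $\mathcal P$.

\subsection{A Gaussian Array}

Take $g$ and $v$ from Lemma \ref{direction}, let $0<\sigma^2\le\varepsilon^2/(8\pi^2)$, and suppose that
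\begin{equation}
H=\vartheta g+\sigma\xi .\label{model}
\end{equation}
Here $\xi$ has independent standard normal entries, and $\vartheta$ is independent of $\xi$ with density
\[
b^{-1}\cos^2\{\pi\vartheta/(2b)\}\ \mbox{ on }[-b,b],\qquad b=\rho/(2du^2).
\]
So $|\vartheta g_I|\le1/2$. The quantity to be estimated is $\psi=\vartheta v$. Since $U-\psi=\sigma\langle L^*,\xi\rangle$,
\begin{equation}
E(U-\psi)^2=\sigma^2u^2.\label{Urisk}
\end{equation}

Fix the data and the algorithm's random choices. The algorithm then makes a bounded number of linear measurements of $H$, each chosen from the earlier answers. Orthonormalising them gives an equivalent sequence $Y_t=\langle e_t,H\rangle$, where $e_t$ is a function of $Y_1,\ldots,Y_{t-1}$. When a step adds no new direction, put $e_t=0$ and let $Y_t$ be independent $N(0,\sigma^2)$ noise.

Given $\vartheta$ and the past, $Y_t$ is normal with mean $\vartheta\langle e_t,g\rangle$ and variance $\sigma^2$. So the likelihood is smooth in $\vartheta$, and its Fisher information is
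\[
\mathcal I(\vartheta)=\sigma^{-2}E_\vartheta\sum_t\langle e_t,g\rangle^2=\sigma^{-2}E_\vartheta\|\Pi g\|^2,
\]
where $\Pi$ projects onto the span of all the measurements made. By Lemma \ref{rank}, whatever the answers were, Lemma \ref{direction} applies to $L=\Pi g$. It gives
\[
\|\Pi g\|^4=\langle\Pi g,g\rangle^2\le v\|\Pi g\|^2.
\]
Hence $\mathcal I(\vartheta)\le v/\sigma^2$.

The van Trees inequality (Gill and Levit, 1995) states that every estimate of $\vartheta$ has Bayes mean squared error at least $1/\{E\mathcal I(\vartheta)+J\}$, where $J$ is the Fisher information of the prior. Here $J=\pi^2/b^2$. Applying it to $\hth/v$ gives
\begin{align}
E(\hth-\psi)^2&\ge\frac{v^2}{v/\sigma^2+\pi^2/b^2}\ \ge\ \sigma^2v-\frac{\pi^2\sigma^4}{b^2}\nonumber\\
&=\sigma^2u^2+\frac{\sigma^2u^4(d-\rho)^2}\rho-\frac{4\pi^2\sigma^4d^2u^4}{\rho^2}\nonumber\\
&\ge\sigma^2u^2+\frac{\sigma^2\varepsilon^2\tau_{\bj}^2}{2\rho}.\label{gap}
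\end{align}
The last step uses $d-\rho\ge\varepsilon d$, $\rho\ge1$, the bound on $\sigma^2$, and $du^2\ge\tau_{\bj}$.

\subsection{Passage to Functionals}

Let each $F_a$ be uniform on $\{1,\ldots,\nu\}$. We shall let $\nu\to\infty$ with everything else fixed. On tuples $x$ of these points define a random kernel of degree $2\bj$ by
\begin{equation}
h(x)=\vartheta g(x)+\sigma\xi(x),\label{kernel}
\end{equation}
and put $h=0$ elsewhere. Here $g(x)$ is the kernel of the pattern array $g$, and the $\xi(x)$ are independent standard normal variables. Expectations are now over both the kernel and the data.

\begin{itemize}
\item[(i)]
With probability tending to one, no sample contains a tie. Given such data, $H$ has the law (\ref{model}). Given any data, $(U-\psi)^2$ has bounded expectation. So (\ref{Urisk}) and (\ref{gap}) hold up to $o(1)$.
\item[(ii)]
$T(F)$ is the average of $h(x)$ over all $x$. The average of $g(x)$ tends to $v$, and that of $\xi(x)$ has variance $\nu^{-2|\bj|}$. So $E\{T(F)-\psi\}^2\to0$.
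\item[(iii)]
For each list $I$, the mean of $\xi(X_I)^2$ over the data is an average of at least $\nu$ independent squared normals, so it tends to one in probability. As $\frac12+\sigma<1$, the event $\mathcal G$ that $h$ satisfies (\ref{class}) has probability tending to one.
\end{itemize}
Since $\hth$ and $\psi$ are bounded, (ii) and (iii) show that the complement of $\mathcal G$ contributes $o(1)$ to $E\{\hth-T(F)\}^2$. Therefore
\[
E\Big(1_{\mathcal G}\big[\{\hth-T(F)\}^2-\{U-T(F)\}^2\big]\Big)\ \ge\ \frac{\sigma^2\varepsilon^2\tau_{\bj}^2}{2\rho}-o(1).
\]
The supremum over $\mathcal P$ is at least the limit of the right side. Taking $\sigma^2=\varepsilon^2/(8\pi^2)$ proves Theorem \ref{lower}, because $16\pi^2<160$. $\Box$

\section{Number of Evaluations Required}

\subsection{Any Number of Samples}

\noindent{\bf Proof of Theorem \ref{main}.}~~For the upper bound use $V^M$, with $M$ the integer part of a small multiple of $m$. By Theorem \ref{upper} and Section 2.2, it is unbiased, can be found from at most $m$ refits, and has the stated excess error.

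For the lower bound, $R(m)\ge0$ because $\mathcal P$ contains $h=0$. So suppose $\Lambda(Cm)=\bn^{\bj}<\infty$. For large enough $C$ we have $4^{|\bj|}m\le\delta_{\bj}/2$. Apply Theorem \ref{lower} with $\varepsilon=1/2$, and use $\tau_{\bj}\asymp\bn^{-\bj}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{sym}.}~~Let $L$ be the array of the estimate. Take the kernel defined by $\Gamma$, and a continuous $F$. Then $H=\Gamma$ almost surely, so the estimate equals the constant $\tr B(L)$, while $T(F)=du^2\ge\tau_{\bj}$. The assumption on the bias forces $\tr B(L)\ne0$. By Lemma \ref{scalar}, $B(L)$ has full rank $d\ge\delta_{\bj}$.

Fix data without ties and run the algorithm on $h=0$. Suppose $L$ is not in the span of the arrays that it measures. Then some array $H$, bounded by one, is orthogonal to this span but not to $L$. A kernel with these values on the sample, and zero elsewhere, produces the same answers as $h=0$ but a different estimate. This contradicts exactness. So $L$ lies in the span, and Lemma \ref{rank} gives the result. $\Box$

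\medskip
On kernels of degree $2p-2$ bounded by one, $V$ is unbiased. The $S$ and $T$ estimates are obtained from it by discarding terms that are uniformly $O(n_0^{-p})$. So Theorem \ref{sym} applies to all three when $n_0$ is large, with $j_a=p-1$ for a smallest sample.

For $k=1$ it applies to the $p$th order jackknife too. Indeed $ET(\hF)$ is a polynomial in $1/n$ with bounded coefficients, and the jackknife extrapolates it to zero from $p$ points with error $O(n^{-p})$. Its $\sum_{i<p}\binom ni$ refits exceed the lower bound $\binom n{p-1}-\binom n{p-2}$ by a factor of only $1+O(1/n)$.

\subsection{One Sample}

\noindent{\bf Proof of Theorem \ref{sharp}.}~~If $m\le(1-\varepsilon)\binom nj$ and $n$ is large, then $m\le(1-\varepsilon/2)\delta_j$. So the lower bound follows from Theorem \ref{lower}. The upper bound for $j=1$ follows from Theorem \ref{main}, since $\Lambda\ge n$.

Now let $1\le i\le p-1$ and $m\ge(1+\varepsilon)\binom ni$. We must achieve excess error $O(m^{-1}n^{-2i-2})$, and zero if $i=p-1$. For indices $l_1,\ldots,l_i$, form the difference
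\[
\sum_{E\subset\{1,\ldots,i\}}(-1)^{i-|E|}\,T\Big(\hF+n^{-1}\sum_{e\in E}(\delta_{X_{l_e}}-\hF)\Big),
\]
and let $\Delta$ be its average over all $n^i$ choices of indices. Each refit is determined by a multiset of at most $i$ indices. So $\Delta$ takes at most $\binom{n+i}i=\binom ni\{1+O(1/n)\}$ refits.

Expand the difference by Taylor's formula, which terminates. Only terms involving every direction survive. Those in which some direction occurs exactly once vanish on averaging. Thus
\[
\Delta=\sum_{r_1,\ldots,r_i\ge2}\frac{\hT[r_1,\ldots,r_i]}{r_1!\cdots r_i!\;n^{r_1+\cdots+r_i}},
\]
where $r_1+\cdots+r_i\le2p-2$. So $\hT[2,\ldots,2]$ equals $(2n^2)^i\Delta$ plus a combination of the other terms with $i$ blocks, with coefficients $O(1/n)$.

Substitute this in (\ref{Vpi}). Apart from a multiple of $\Delta$, every remaining term with at least $i$ blocks now has coefficient $O(n^{-i-1})$. If $i=p-1$ there are no such terms. Compute $\Delta$ in full. Compute the terms with fewer than $i$ blocks in full too, which takes $O(n^{i-1})$ refits. At least $cm$ refits are left. Use them to sample the other terms as in Theorem \ref{upper}. The result has conditional mean $U$ and expected conditional variance $O(m^{-1}n^{-2i-2})$. It equals $U$ if $i=p-1$. $\Box$

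\medskip
Table 5.1 illustrates the result. The excess error falls in proportion to $1/m$ between thresholds, and drops by a factor of order $n^2$ at each threshold before the last.

\begin{center}
{\bf Table 5.1.}~~Order of $R_0(m)$ for $k=1$ and $p=4$.\\[1ex]
{\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$m$&$C$&$(1-\varepsilon)n$&$(1+\varepsilon)n$&$(1-\varepsilon)\binom n2$&$(1+\varepsilon)\binom n2$&$(1-\varepsilon)\binom n3$&$(1+\varepsilon)\binom n3$\\ \hline
$R_0$&$n^{-2}$&$n^{-3}$&$n^{-5}$&$n^{-6}$&$n^{-8}$&$n^{-9}$&$0$\\ \hline
\end{tabular}}
\end{center}

\section{Examples}

\noindent{\bf Example 6.1}
$k=1$, $p=2$. Split the sample into $q\ge2$ groups of equal size. The grouped jackknife uses $q+1$ refits. For a symmetric kernel of degree two, it equals the average of $h$ over pairs from different groups. Let $\zeta$ be the variance of the degenerate second order part of $h$. The linear parts of this average and of $U$ coincide, so the excess variance is
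\[
\frac{2\zeta}{n^2(1-1/q)}-\frac{2\zeta}{n(n-1)}=\frac{2\zeta}{n^2}\Big(\frac1{q-1}-\frac1{n-1}\Big).
\]
For $q=2$ this is essentially the doubling of the second order term noted by Hahn {\it et al.} Theorem \ref{lower} shows that for $q\le(1-\varepsilon)n$ and large $n$, no use of $q+1$ refits improves on it in the worst case by more than a constant factor. $\Box$

\medskip
\noindent{\bf Example 6.2}
$k=1$, $p=3$. Here
\[
V=T(\hF)-\frac{\hT[2]}{2(n-1)}+\frac{\hT[3]}{3(n-1)_2}-\frac{\hT[4]}{4(n-1)_3}+\frac{n\,\hT[2,2]}{8(n-1)_3},
\]
where $\hT[2,2]=n^{-2}\sum_{i,l}T_{\hF}(X_i,X_i,X_l,X_l)$. The estimate $V^n$ replaces this double sum by an average over $n$ random pairs. It takes $4n+1$ evaluations and has the bias of $V$. Its excess error is at most $\{1+o(1)\}K^2/(64n^5)$. By Theorem \ref{main}, the order $n^{-5}$ cannot be improved on $\mathcal P$ with $O(n)$ evaluations, even if whole gradients are used. $\Box$

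\medskip
\noindent{\bf Example 6.3}
$k=2$, $p\ge3$, $n_1=n$ and $n_2=n^\gamma$ with $1<\gamma<2$. Take $m$ to be a large fixed multiple of $N$. For large $n$, the least monomial beyond the budget is $n_1^2$, so $R(m)\asymp n^{-4-\gamma}$. The limiting term is thus the double sum over the {\it smaller} sample. $\Box$

\section*{Appendix A}

Here we restrict $\mathcal P$ to kernels with $|h|\le1$. The upper bounds are unaffected. We show that Theorem \ref{lower} holds with right side $c\,\tau_{\bj}^2/(\rho\log\lambda)$, where $\lambda=\bn^{\bj}\ge8$.

Fix a large constant $\kappa$ and take
\[
\sigma^2=\min\{\varepsilon^2/(8\pi^2),\ 1/(8\kappa\log\lambda)\}.
\]
Replace the kernel (\ref{kernel}) by its truncation $\bar h$ to $[-1,1]$. Since $|\vartheta g(x)|\le1/2$, each value is changed with probability at most $\exp\{-1/(8\sigma^2)\}\le\lambda^{-\kappa}$. By the Cauchy--Schwarz inequality, $E|\bar h(x)-h(x)|\le\lambda^{-\kappa/2}$. So the new value of $T(F)$ differs from $\psi$ by at most $\lambda^{-\kappa/2}+o(1)$ in mean as $\nu\to\infty$.

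There are $\lambda^2$ lists. So, except with probability $\lambda^{2-\kappa}$, the two kernels agree on the sample and give the same $\hth$ and $U$. For $\bar h$, each of $\hth$, $U$, $T(F)$ and $\psi$ lies in $[-1,1]$. By (\ref{Urisk}) and (\ref{gap}), the average excess error for $\bar h$ is therefore at least
\[
\frac{\sigma^2\varepsilon^2\tau_{\bj}^2}{2\rho}-8\lambda^{-\kappa/2}-8\lambda^{2-\kappa}-o(1).
\]
Since $\tau_{\bj}^2/\rho\ge c\lambda^{-3}$, the two subtracted powers total less than half the first term once $\kappa$ is large enough in terms of $p$, $k$ and $\varepsilon$. This proves the claim. We do not know whether the logarithm can be removed.

\end{document}
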